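# LEARNING SHORT PSEUDO BOOLEAN EQUATIONS OF UNBOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The learnability from positive examples of short multilinear equations of unbounded degree is shown to depend on the number $\theta$ that encodes "true" when 1 encodes "false". For $\theta=-1$, equations with $W$ signed monomials are learnable in time $n^{O(\log W)}$, and for fixed $W$ the optimal number of examples is $\Theta(n^{\lfloor\log_2 W\rfloor})$. In general the optimal exponent is logarithmic in $W$ for roots of unity of prime power order, lies between two powers of $W$ for nonzero numbers that are not roots of unity, and is infinite in all other cases. One algorithm gives all the upper bounds. It follows that exact thresholds of parities are learnable in quasi-polynomial time under every distribution.

## 1. Introduction

Learning with no error on negative examples goes back to Valiant [1], and Natarajan [2] showed how little can be learned in this way from positive examples. Shvaytser [3] found a large family that can: the solution sets of real multilinear equations of degree $k$ in $n$ boolean variables. His algorithm does linear algebra on the monomials of degree at most $k$, and takes time $n^{O(k)}$.

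An equation may have high degree and still be short. We ask whether short equations are learnable. For variables with values 0 and 1 they are not, since a single monomial already requires exponentially many examples. But length, unlike degree, depends on the two numbers chosen as truth values. We let them be 1 and $\theta$, and consider equations that are sums of $W$ signed monomials. Write $n^{e_\theta(W)}$ for the number of examples needed when $W$ is fixed and $n$ grows. Our results cover every complex $\theta\ne1$.

| $\theta$ | $e_\theta(W)$ | Examples needed for $W=n$ |
|---|---|---|
| root of unity of prime power order | $\Theta(\log W)$; exactly $\lfloor\log_2W\rfloor$ for $\theta=-1$ | $n^{\Theta(\log n)}$ |
| nonzero, not a root of unity | between $W^{1/3-o(1)}$ and $W^{2+o(1)}$ | at least $2^{n^{1/3-o(1)}}$ |
| any other root of unity | infinite for $W\ge4$ | at least $n^{(\log n)^{2-o(1)}}$ |
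| $0$ | infinite | $2^{\Theta(n)}$ |

The most familiar case is $\theta=-1$, where monomials are parities. The best earlier bound for it that we know is $n^{O(W)}$, obtained by writing a function of $W$ parities as a polynomial of degree $W$ over $GF(2)$. Logarithmic degree over $GF(2)$ is known when the sum is itself boolean valued [4]. This does not extend to solution sets, which we show can require degree $\Omega(n)$ over every field. The algorithm of [5] for sums of parities takes time exponential in the number of terms, and uses the values of the sum on uniformly distributed examples. The effect of the encoding on sign representations was studied in [6].

Our tools come from several earlier works. The algorithm is the lattice algorithm of Helmbold, Sloan and Warmuth [7], applied to the monomials of [3]. Truncating a parity modulo a prime power is a form of modulus amplification [8]. For numbers that are not roots of unity we use Lenstra's gap principle [9] and a counting argument of Alpers and Larman [10]. The superpolynomial bounds adapt the set systems of Frankl and Wilson [11] and Grolmusz [12]. We prove the forms of these tools that we need. The contribution is the classification, and the learning results that follow from it.

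## 2. Definitions

We use the model of [3]. A *concept* is a set of vectors in $\{0,1\}^n$, called its *positive examples*. The learner receives independent positive examples from an arbitrary distribution. Its hypothesis must never contain a negative example. Given $h>1$, the positive examples that it omits must have weight less than $1/h$, with probability at least $1-1/h$.

Fix a complex number $\theta\neq1$, and encode the boolean variable $x_i$ by
$$y_i=1+(\theta-1)x_i\in\{1,\theta\}.$$
An *equation of size $W$* has the form $f=0$, where
$$f=\sum_{t=1}^{W}\epsilon_t\prod_{i\in S_t}y_i,\qquad \epsilon_t=\pm1. \tag{1}$$
The sets $S_t$ are arbitrary and may repeat. Thus the size of a polynomial with integer coefficients is the sum of their absolute values.

Let $C_\theta(n,W)$ be the class of solution sets of systems of any number of equations of size at most $W$. (Our lower bounds use single equations.) Let $E_\theta(n,W)$ be the least number of examples from which this class can be learned with $h=2$, in unlimited time. Put
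$$e_\theta(W)=\limsup_{n\to\infty}\frac{\log E_\theta(n,W)}{\log n}.$$

A function is *consistent* with a concept if it vanishes on the positive examples. A concept has *ring degree* at most $k$ if for every negative example $u$ there is a consistent polynomial $g(x_1,\dots,x_n)$ of degree at most $k$, over some commutative ring, with $g(u)\neq0$. The ring may depend on $u$, so this property is preserved under intersection. Since $x_i^2=x_i$, we may take $g$ multilinear.

Logarithms are to base 2 unless marked, and implied constants may depend on $\theta$. We use the following case of Lucas' theorem. If $q$ is a power of a prime $p$ and $z\ge0$, then
$$p\nmid\binom{z}{q-1}\iff z\equiv-1\pmod q. \tag{2}$$

## 3. Algebraic structure of concepts expressed by short equations

**Theorem 1:** Let $\theta$ be a primitive $q$'th root of unity, where $q$ is a power of a prime $p$. Every concept in $C_\theta(n,W)$ has ring degree at most $k=\lfloor\varphi(q)\log_pW\rfloor$, where $\varphi$ is Euler's function.

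**Proof:** It is enough to treat one equation (1). Put $\pi=\theta-1$, so that $y_i=1+\pi x_i$. When $f$ is expanded in the variables $x_i$, the coefficient of a monomial of degree $j$ is divisible by $\pi^j$ in $\mathbb Z[\theta]$. Hence the image $g$ of $f$ over the ring $\mathbb Z[\theta]/(\pi^{k+1})$ has degree at most $k$. It is consistent.

Let $u$ be a negative example. Each of the $\varphi(q)$ conjugates of $f(u)$ has absolute value at most $W$. The norm of $f(u)$ is therefore a nonzero integer of absolute value at most $W^{\varphi(q)}<p^{k+1}$. The norm of $\pi$ is $\pm p$. So $\pi^{k+1}$ does not divide $f(u)$, and $g(u)\ne0$. □

For example, let $\theta=-1$ and $W\le7$. An equation holds if and only if it holds modulo 8, and modulo 8 every monomial is quadratic:
$$\prod_{i\in S}y_i\equiv1-2\sum_{i\in S}x_i+4\sum_{i,j\in S,\ i<j}x_ix_j .$$

**Theorem 2:** Let $\theta\ne0$ not be a root of unity, and let $W\ge2$. Every concept in $C_\theta(n,W)$ has ring degree $O(W^2\log W)$, and the ring may be taken to be $\mathbb R$.

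**Proof:** We first prove the gap principle. There is an integer $\Delta=O(\log W)$ with the following property. Suppose a sum $\sum\epsilon_t\theta^{a_t}$ of at most $W$ terms is zero, and every $a_t$ is either at least $a$ or at most $a-G$, where $a_t,a,G$ are integers and $G>\Delta$. Then the terms with $a_t\ge a$ sum to zero.

If $\theta$ is transcendental, take $\Delta=0$. Otherwise let $\theta$ have degree $\delta$. Consider the absolute values $|\cdot|_w$ of $\mathbb Q(\theta)$ given by its $\delta$ complex embeddings and by its prime ideals, the latter normalized so that $\prod_w|\alpha|_w=1$ for $\alpha\ne0$. By Kronecker's theorem,
$$H=\prod_w\max(1,|\theta|_w)>1. \tag{3}$$
Put
$$U=\sum_{a_t\ge a}\epsilon_t\theta^{a_t-a}=-\sum_{a_t\le a-G}\epsilon_t\theta^{a_t-a}.$$
Use the first expression when $|\theta|_w\le1$ and the second otherwise. This gives $|U|_w\le c_w\max(1,|\theta|_w)^{-G}$, where $c_w=W$ for an embedding and $c_w=1$ for a prime ideal. If $U\neq0$, multiplying over $w$ gives $1\le W^\delta H^{-G}$. Thus $\Delta=\lfloor\delta\log W/\log H\rfloor$ has the required property.

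Now write (1) as $f=\sum\epsilon_t\theta^{\ell_t(x)}$, where $\ell_t=\sum_{i\in S_t}x_i$. For a negative example $u$ define
$$g(x)=\prod_{s<t}\ \prod_{\substack{|j|\le\Delta\\ j\ne\ell_s(u)-\ell_t(u)}}\bigl(\ell_s(x)-\ell_t(x)-j\bigr).$$
Its degree is at most $\binom W2(2\Delta+1)$, and $g(u)\ne0$. It remains to show that $g$ is consistent.

Suppose $f(v)=0$ and $g(v)\ne0$. Sort the terms of $f$ by $\ell_t(v)$, and cut the list into blocks at the gaps larger than $\Delta$. By the gap principle, each block sums to zero at $v$. For neighbors $s,t$ in a block we have $|\ell_s(v)-\ell_t(v)|\le\Delta$, so $g(v)\neq0$ forces
$$\ell_s(v)-\ell_t(v)=\ell_s(u)-\ell_t(u).$$
The sum of a block at $u$ is therefore a power of $\theta$ times its sum at $v$. This gives $f(u)=0$, a contradiction. □

### 3.1. Fields do not suffice

Theorem 2 shows that the real equations of [3] are enough when $\theta$ is not a root of unity. In Theorem 1 the rings cannot be replaced by fields.

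**Theorem 3:** Let $q\ge2$ be a power of 2, and $n=3q-1$. There is a concept in $C_{-1}(n,4q)$ with a negative example $u$ such that, over every field, every consistent multilinear function of degree less than $q/2$ vanishes at $u$.

**Proof:** Take the equation
$$(1+y_1+\cdots+y_{2q-1})(1-y_{2q}\cdots y_{3q-1})=0.$$
It says that exactly $q$ of the first $2q-1$ variables are true, or an even number of the last $q$ are true. Let $u=(0,u')$, where $u'$ has odd weight. Let $g$ be consistent, of degree less than $q/2$.

In characteristic 2, sum $g(x,u')$ over all $x\in\{0,1\}^{2q-1}$ of weight $q$. The sum is zero by consistency. A monomial of degree $j<q$ is counted $\binom{2q-1-j}{q-1}$ times, which by (2) is odd exactly when $j=0$. So the sum equals $g(u)$.

In any other characteristic, write $g(0,\cdot)$ as a multilinear function of $y_{2q},\dots,y_{3q-1}$. This preserves its degree. Its product with $1+y_{2q}\cdots y_{3q-1}$ vanishes on $\{\pm1\}^q$, so complementary monomials have opposite coefficients. In each complementary pair one monomial has degree at least $q/2$. Hence all coefficients are zero, and $g(u)=0$. □

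## 4. An algorithm for generating the lattice of a concept

Let $M=\sum_{i\le k}\binom ni$. Let $X(v)\in\{0,1\}^M$ list the values at $v$ of the multilinear monomials in $x_1,\dots,x_n$ of degree at most $k$. The algorithm keeps the integer span of these vectors. It is not told $\theta$ or any ring.

**Algorithm A:**

Initially, $\Lambda=\{0\}$.

For each example $v$: if $X(v)\notin\Lambda$, then $\Lambda\leftarrow\Lambda+\mathbb Z X(v)$.

Output the hypothesis $\{v: X(v)\in\Lambda\}$.

The algorithm has the following properties (cf. [7]).

a) If the concept has ring degree at most $k$, no negative example is accepted.

**Proof:** If $X(u)=\sum c_iX(v_i)$ with integers $c_i$, then $g(u)=\sum c_ig(v_i)$ for every multilinear $g$ of degree at most $k$, over any ring. For consistent $g$ this is zero. □

b) $\Lambda$ changes at most $M+\frac12M\log M$ times.

**Proof:** Consider the square root of the Gram determinant of a basis of $\Lambda$. It starts at 1 and is always at least 1. A change that raises the rank multiplies it by at most $\|X(v)\|\le\sqrt M$, and there are at most $M$ such changes. Any other change divides it by at least 2. □

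c) Each step, and each evaluation of the hypothesis, takes time polynomial in $n$ and $M$.

**Proof:** Keep as generators the vectors that changed $\Lambda$. Membership is then the solvability of a linear system in integers, which is decidable in polynomial time [13]. □

**Theorem 4:** Algorithm A learns every concept of ring degree at most $k$ from $O(h(M\log 2M+\log h))$ positive examples, in time polynomial in $h$, $n$ and $M$.

**Proof:** Let the integer $s$ bound the number of changes. The omitted weight never increases. If it ends at $1/h$ or more, then each example had conditional probability at least $1/h$ of changing $\Lambda$, and fewer than $s+1$ did. Valiant [1] shows that at most $2h(s+1+\ln h)$ trials with success probability at least $1/h$ suffice to make the probability of fewer than $s+1$ successes less than $1/h$. Now apply a), b) and c). □

For $\theta=-1$ there is a more economical version.

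**Algorithm A':** Put $k=\lfloor\log W\rfloor$, and run Algorithm A starting from $\Lambda=2^{k+1}\mathbb Z^M$.

Property a) still holds for $C_{-1}(n,W)$, because the ring in Theorem 1 is $\mathbb Z/2^{k+1}$. Each change at least halves the index of $\Lambda$ in $\mathbb Z^M$, so we may take $s=(k+1)M$.

## 5. Learnability of short equations

Theorems 1, 2 and 4 give all the upper bounds. For the lower bounds we use the standard argument, going back to [2], that a learner must reject any vector that might still be negative.

**Theorem 5:** Let $v_1,\dots,v_N\in\{0,1\}^{n_0}$, with $N\ge2$. Let $f_1,\dots,f_N$ be integer polynomials in $y_1,\dots,y_{n_0}$, of size at most $W$ and of degree at most $A$ in each variable. Suppose $f_i(v_j)\ne0$ exactly when $i=j$. Then $E_\theta(n,W)\ge N/2$ for all $n\ge An_0$.

**Proof:** Replace each variable by $A$ copies, which take equal values in the vectors $v_j$, and replace powers by products of distinct copies. This makes the $f_i$ multilinear without increasing their size. Set any remaining variables to 0.

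Let the concept be $f_1=0$, with the uniform distribution on $v_2,\dots,v_N$. A sample that misses $v_j$ could also have come from the concept $f_j=0$, for which $v_j$ is negative. So the hypothesis omits every unseen $v_j$. To omit weight less than $1/2$, the learner must see more than $(N-1)/2$ examples. □

**Corollary 5.1:** Let $K\ge1$, and let $F(y_0,\dots,y_K)$ be an integer polynomial of size at most $W$ and of degree at most $A$ in each variable. Suppose that, when $x_0=1$, it is nonzero exactly when $x_1=\cdots=x_K=1$. Then
$$E_\theta(n,W)\ge\tfrac12\tbinom mK\qquad\text{for } m>K,\quad n\ge A(m+1).$$
In particular $e_\theta(W)\ge K$. If $y_0$ does not occur, $n\ge Am$ suffices.

**Proof:** For each $K$-subset $S$ of $m$ variables, take $F$ on the variables of $S$, and the characteristic vector of $S$ with $x_0=1$. □

**Theorem 6:** Let $\theta$ be a primitive $q$'th root of unity, where $q$ is a power of a prime $p$. For $W\ge q$,
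$$(q-1)\lfloor\log_qW\rfloor\le e_\theta(W)\le\varphi(q)\log_pW,$$
and $E_\theta(n,n)=n^{\Theta(\log n)}$. For $\theta=-1$ and $1\le k=\lfloor\log W\rfloor<n$,
$$\frac12\binom nk\le E_{-1}(n,W)\le4(k+1)\sum_{i\le k}\binom ni+7 .$$

**Proof:** The upper bounds come from Theorem 1 with Algorithms A and A'. For the lower bounds let $j=\lfloor\log_qW\rfloor$. Split $K=(q-1)j$ variables into $j$ blocks $B$ of size $q-1$, and put
$$F=\prod_B\ \sum_{a=0}^{q-1}\Bigl(y_0\prod_{i\in B}y_i\Bigr)^a .$$
If $x_0=1$ and $z$ variables of $B$ are true, the factor of $B$ is nonzero exactly when $q$ divides $z+1$, that is, when $z=q-1$. The size of $F$ is $q^j\le W$, so Corollary 5.1 applies with $A=q-1$.

For $W=n$ we have $K=\Theta(\log n)$, we may take $m=\Theta(n)$, and $\binom mK\ge(m/K)^K$. For $\theta=-1$ use $F=\prod_{i=1}^k(1-y_i)$ and $m=n$. □

The two bounds on $e_\theta(W)$ also coincide whenever $q$ is prime and $W$ is a power of $q$.

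**Theorem 7:** Let $\theta\neq0$ not be a root of unity. For large $W$ and $n$,
$$\Omega\bigl((W/\log^2W)^{1/3}\bigr)\le e_\theta(W)\le O(W^2\log W),\qquad E_\theta(n,n)\ge2^{\Omega((n/\log^2n)^{1/3})}.$$

**Proof:** The upper bound comes from Theorems 2 and 4.

Choose $d\ge1$ such that $\tau=\theta^d$ is not a root of any nonzero polynomial with coefficients in $\{0,\pm1\}$. For transcendental $\theta$ take $d=1$. Otherwise (3) gives an absolute value with $|\theta|_w>1$. It suffices to make $|\tau|_w\ge2$, since the leading term then exceeds the sum of the others.

Given $K\ge1$, let $L=\lceil8K\log2K\rceil$. Then $L+1<(2K)^4$, so $L>2K\log(L+1)$. Consider subsets of the integer points $(a,b)$ with $0\le a<L$ and $0\le b<KL$. For each subset record its number of points on each of the lines
$$az+b=c,\qquad 0\le z<K,\quad 0\le c<2KL,$$
where $z,c$ are integers. There are $2^{KL^2}$ subsets and at most $(L+1)^{2K^2L}<2^{KL^2}$ records. So two different subsets have the same record. Let $\epsilon_{ab}\in\{0,\pm1\}$ be the difference of their characteristic functions, and put
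$$P(Y)=\sum_{a,b}\epsilon_{ab}\,\tau^bY^a.$$
Grouping terms by the value of $az+b$ shows that $P(\tau^z)=0$ for $0\le z<K$. By the choice of $\tau$, the polynomial $P$ is nonzero. Its degree is less than $L$, and the powers of $\tau$ are distinct. Hence the least integer $z_0\ge0$ with $P(\tau^{z_0})\ne0$ satisfies $K\le z_0<L$.

Now put
$$F=\sum_{a,b}\epsilon_{ab}\;y_0^{\,d(b+a(z_0-K))}\,(y_1\cdots y_K)^{da}.$$
When $x_0=1$ and $z$ of the other variables are true, $F=P(\tau^{z_0-K+z})$. This is nonzero exactly when $z=K$. Corollary 5.1 applies with $A=dL^2$ and size $KL^2=O(K^3\log^2 2K)$, which gives the lower bound on $e_\theta(W)$. Taking $m=2K$ gives $E_\theta(n,n)\ge2^{K-1}$ whenever $n\ge dL^2(2K+1)$. □

**Theorem 8:** If $\theta$ is a root of unity whose order has two distinct prime factors, then
$$E_\theta(n,4)\ge n^{\Omega(\log n/\log\log n)},\qquad E_\theta(n,n)\ge n^{\Omega((\log n/\log\log n)^2)}.$$
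Also, $E_0(n,1)\ge\frac12\binom n{\lfloor n/2\rfloor}$ for $n\ge2$.

**Proof:** For $\theta=0$, take for each $\lfloor n/2\rfloor$-subset $S$ the monomial $\prod_{i\in S}y_i$ and the vector whose zeros are exactly $S$. Apply Theorem 5.

Now let the order $o$ of $\theta$ be divisible by primes $p\ne p'$. For an integer $a\ge2$, let $q,q'$ be the least powers of $p,p'$ that are at least $a$. Let $r$ be 1 or $a$, and put $K=rqq'-1$.

Take a ground set of $K^2$ points. Introduce a variable $x_R$ for each of its subsets with $0\le|R|<\max(q,q')$. For a $K$-subset $T$, let $v_T$ be the vector in which $x_R=1$ exactly when $R\subseteq T$. For a $K$-subset $S$ put
$$\mu_S=\prod_{R\subseteq S,\ |R|=q-1}y_R^{\,o/p},\qquad \mu'_S=\prod_{R\subseteq S,\ |R|=q'-1}y_R^{\,o/p'}.$$
Write $z=|S\cap T|$. The value of $\mu_S$ at $v_T$ is a primitive $p$'th root of unity raised to the power $\binom z{q-1}$, and similarly for $\mu'_S$. By (2), the polynomial $(1-\mu_S)(1-\mu_S')$ is nonzero at $v_T$ exactly when $qq'$ divides $z+1$. For $r=1$ this means $S=T$, and we take this polynomial, of size 4, as $f_S$.

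For $r=a$ we must also remove the values $z=jqq'-1$ with $1\le j<a$. Expand
$$\prod_{j=1}^{a-1}\Bigl(\sum_{i\in S}x_{\{i\}}+1-jqq'\Bigr),$$
and replace each monomial by $x_R$, where $R$ is the set of points occurring in it. This does not change the values at the vectors $v_T$. The result is an integer linear form $\lambda_S$ whose coefficients have absolute values summing to at most $(2K)^{a-1}$. Since $(\theta-1)x_R=y_R-1$,
$$f_S=(1-\mu_S)(1-\mu'_S)\cdot(\theta-1)\lambda_S$$
is an integer polynomial in the $y_R$, of size at most $8(2K)^{a-1}$. It is nonzero at $v_T$ exactly when $S=T$.

In both cases the degree in each variable is at most $o+1$, and both the size and the number of variables are $2^{O(a\log a)}$. So Theorem 5 applies with $a=\lfloor c\log n/\log\log n\rfloor$, for a small constant $c>0$. We have $N=\binom{K^2}K\ge K^K$, and therefore $\log N=\Omega(ra^2\log a)=\Omega(ra\log n)$. □

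Theorems 6, 7 and 8 together give the following.

**Corollary 8.1:** Equations of every fixed size are learnable from polynomially many positive examples if and only if $\theta$ is neither 0 nor a root of unity whose order has two distinct prime factors. When they are, Algorithm A learns them in polynomial time.

**Corollary 8.2:** Equations of size $n$ are learnable from $n^{O(\log n)}$ positive examples if and only if $\theta$ is a root of unity of prime power order. When they are, Algorithm A learns them in time polynomial in $h$ and $n^{\log n}$.

## 6. Learnability of boolean formulae with parities

The restricted threshold functions and restricted $DNF$ formulae of [3] test whether the number of true terms lies in a small set. We can replace each term by a parity of arbitrarily many terms, at the cost of a logarithmic factor in the degree.

Consider $s$ parities, each of any number of conjunctions of at most $b$ literals. A *counting clause* says that the number of true parities is one of $m$ given integers in $[0,s]$. The case $b=m=1$ is an exact threshold of parities.

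**Theorem 9:** Any conjunction of counting clauses has ring degree at most $bm\log2s$. It is therefore learnable from positive examples in time polynomial in $h$ and $n^{bm\log2s}$.

**Proof:** Regard the conjunctions of literals as new variables, encoded with $\theta=-1$. The parities become monomials $\chi_1,\dots,\chi_s$. A clause with permitted values $j_1,\dots,j_m$ is the equation
$$\prod_{i=1}^m\bigl(\chi_1+\cdots+\chi_s-s+2j_i\bigr)=0.$$
Using $y^2=1$, it is multilinear of size at most $(2s)^m$. Theorem 1 gives degree at most $m\log2s$ in the new variables, and substituting back multiplies the degree by at most $b$. □

For $b=m=1$ the logarithm is necessary. The equation $\prod_{i=1}^k(1-y_i)=0$ of Theorem 6 says that exactly half of the $2^k$ parities of $\bar x_1,\dots,\bar x_k$ are true.

In [3] disjunctions are formed by multiplying equations, which adds their degrees. The next theorem shows what this costs when one equation is a congruence.

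**Theorem 10:** Consider clauses "$f=0$ or $g\equiv0\pmod\nu$", where $f,g$ are integer polynomials of degree at most $k$ in the $x_i$, and $|f|\le W$ on $\{0,1\}^n$. The modulus $\nu\ge2$ is arbitrary and may vary between clauses. Any conjunction of such clauses has ring degree at most $k(\lfloor\log W\rfloor+2)$. For $k=1$, $W=n$ and $\nu=2$, learning one clause requires $n^{\Omega(\log n/\log\log n)}$ examples.

**Proof:** Let $t=\lfloor\log W\rfloor+1$. The polynomial $fg^t$ over $\mathbb Z/\nu^t$ is consistent. At a negative example $u$, some prime $p$ occurs in $\nu$ to a higher power than in $g(u)$. If $\nu^t$ divided $f(u)g(u)^t$, then $p^t$ would divide $f(u)$. This is impossible, since $0<|f(u)|<2^t$.

For the lower bound, repeat the construction of Theorem 8 with $p=2$, $q'=1$ and $r=a$. Use the clause "$\lambda_S=0$ or $\sum_{R\subseteq S,\,|R|=q-1}x_R$ is even", which fails at $v_T$ exactly when $S=T$. Here $\log N=\Omega(a^2\log a)$, and the argument of Theorem 5 applies. □

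## 7. Concluding remarks

The choice of truth values, which has no effect on the degree of an equation, decides whether short equations are learnable. Whenever all equations of bounded size can be learned from polynomially many examples, the monomials of [3] suffice, provided their span is taken over the integers.

Some quantitative questions remain. We have not determined the power of $W$ in Theorem 7, or the constant in Theorem 6 when $q$ is not prime, and we give no matching upper bounds in Theorem 8.

Our notion of size also charges for the coefficients. For $\theta=-1$ one may ask whether $s$ monomials with arbitrary real coefficients still give exponent $O(\log s)$. Suppose the conjunction of $K$ variables is a real combination of $s$ functions $(-1)^g$, with each $g$ quadratic. Treating the products $x_ix_j$ as new variables in the proof of Corollary 5.1 then gives exponent at least $K/2$. A positive answer would thus imply $s\ge2^{\Omega(K)}$. This is the conjectured quadratic uncertainty principle (see [14]), for which the best lower bound we know is nearly quadratic [15].
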